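# On the fingerprint length needed for molecular retrieval from Tanimoto-optimal predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Models that predict molecular fingerprints with the highest Tanimoto similarity have been observed to be the worst at retrieving the correct molecule. We ask whether a better fingerprint, or a better rule for turning a prediction into a candidate, can remove this mismatch. For a database of $N$ molecules, we prove that retrieval from Tanimoto-optimal predictions with worst-case regret $\varepsilon$ requires
$$\Theta\big(\min\{N,\ \varepsilon^{-3}\log N\}\big)$$
fingerprint bits, for all small $\varepsilon$ and candidate sets of size at least $1/\varepsilon$. The lower bound holds for every binary fingerprint and every decoder, and ordinary similarity search attains it. By comparison, $O(\varepsilon^{-2}\log N)$ bits suffice for binary cross entropy and the soft cosine loss. Optimizing Tanimoto similarity thus discards information that these losses keep. The main step is a structural theorem: whenever $k$ fingerprints of similar size have a large enough total overlap, two posteriors with different modes share the same unique optimal prediction, and every decoder has regret $\Omega(1/k)$. We also show that binary predictions optimal for cosine similarity or the F1-measure require $2^{\Omega(N)}$ bits.

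## 1 Introduction

A common way to identify a metabolite from its tandem mass spectrum has two stages. A model predicts a binary fingerprint of the unknown molecule, and the prediction is used to rank candidates from a database [1, 2, 3]. De Waele et al. [4] showed that the goals of the two stages conflict. In their experiments, the intersection-over-union (IoU) loss, which maximizes Tanimoto similarity, gives the most accurate fingerprints and the lowest hit rates. They bound the resulting regret through the pairwise similarities of the candidates, and propose to reduce it by choosing the fingerprint.

This leaves open how far such a choice can go. The mismatch could be a defect of existing fingerprints, a defect of similarity search, or a property of the training objective. To tell these apart, one has to optimize over all fingerprints and all retrieval rules.

**Related work.** Retrieval through fingerprints is a form of output coding [5]. Decoding hard bitwise decisions is inconsistent [6], whereas estimates of the mean code word can be decoded by sparse recovery [7]. The closest positive result is that of Zhang and Scott [8]: regression onto an embedding of coherence $\lambda$ leaves regret $O(\lambda)$, so that $O(\varepsilon^{-2}\log N)$ coordinates suffice. Kumoi et al. [9] study output codes whose bitwise posteriors are observed with noise. All these predictions are functions of the mean code word. A Tanimoto-optimal prediction is a Jaccard median, which in general depends on the joint distribution and is NP-hard to compute [10]. Bounds on convex calibration dimension [11], including the exponential bound for the Jaccard measure [12], concern convex surrogates for a given target. Here the Jaccard measure is itself the surrogate, it is not concave, and the target is retrieval.

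**Results.** We determine, up to constant factors, the fingerprint length at which Tanimoto-optimal predictions support retrieval. Table 1 compares it with the other fingerprint objectives. To our knowledge, no earlier result gives a lower bound for Tanimoto-optimal predictions that holds for all fingerprints and decoders.

| Prediction is optimal for | Bits needed for regret $\varepsilon$ | Where |
|---|---|---|
| Cross entropy or soft cosine | $O(\min\{N,\ l\log N,\ \varepsilon^{-2}\log N\})$ | Proposition 3.1, after [7, 8] |
| **Tanimoto, soft or binary** | $\Theta(\min\{N,\ \varepsilon^{-3}\log N\})$ | **Theorem 3.5** |
| Binary cosine or F1 | at least $2^{\Omega(N)}$ | Theorem 3.6 |
| Bitwise accuracy | no length suffices | Section 3.1, after [6] |

*Table 1: Fingerprint length for $N$ molecules, candidate sets of size $l\ge1/\varepsilon$, and small $\varepsilon$.*

## 2 Problem setting and state-of-the-art

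### 2.1 Fingerprints, predictions and decoders

A *fingerprint map* of length $m$ assigns distinct nonzero vectors in $\{0,1\}^m$ to $N$ molecules. We identify a binary vector with its support and write $|y|$ for the $\ell_1$ norm. The *weight* of a fingerprint $c$ is $|c|$.

A spectrum determines a candidate set $\mathcal C=\{c_1,\dots,c_l\}$ and a posterior $p$ on it. The best possible hit rate at rank one (HR@1) is $p_\star=\max_jp_j$. For an objective $U$, let $\mathrm{Opt}_U(p)$ be the set of predictions that are optimal in expectation under $p$.

A *decoder* maps a prediction to a candidate index. It may be randomized, may depend on $\mathcal C$, and has unlimited computation. The *irreducible regret* of $U$ on $\mathcal C$ is
$$\mathcal R_U(\mathcal C)=\inf_{\mathrm{Dec}}\ \sup_p\ \sup_{y\in\mathrm{Opt}_U(p)}\big(p_\star-\mathbb E\,p_{\mathrm{Dec}(y)}\big).$$
Our lower bounds use only posteriors with a unique optimal prediction, so they hold under any tie-breaking rule.

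Let $m_U(N,l,\varepsilon)$ be the least length of a fingerprint map for which every candidate set of $l$ molecules has $\mathcal R_U(\mathcal C)\le\varepsilon$.

### 2.2 Objectives for fingerprint prediction

**Tanimoto similarity.** For $y\in[0,1]^m$, put
$$J(y,c)=\frac{\langle y,c\rangle}{|y|+|c|-\langle y,c\rangle}.$$
The IoU loss is $1-J$. The function $J$ is convex in each coordinate of $y$, so rounding the coordinates independently at random does not decrease its expectation. Hence the expected similarity has a binary maximizer, and a unique binary maximizer is also the unique maximizer on the cube. Our results on $U=\mathrm{Tan}$ hold for both soft and binary predictions.

**Soft losses.** Binary cross entropy (BCE) and the soft cosine loss $1-\langle y,c\rangle/(\|y\|_2\|c\|_2)$ are optimized over $[0,1]^m$.

**Other binary objectives.** Binary cosine similarity $\langle y,c\rangle/\sqrt{|y||c|}$, taken to be zero at $y=0$, is optimized over $\{0,1\}^m$. So are the F1-measure $2\langle y,c\rangle/(|y|+|c|)$ and bitwise accuracy.

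## 3 Theoretical analysis of fingerprint objectives

### 3.1 Bayes-risk analysis

We first record what the soft losses achieve. The arguments are standard [7, 8] and are given in Appendix A.

**Proposition 3.1.** *Let $U$ be BCE or the soft cosine loss, and let $0<\varepsilon<1$.*

1. *If the candidates are linearly independent, then $\mathcal R_U(\mathcal C)=0$.*
2. *If all candidates have weight $w$ and any two share at most $\varepsilon w$ bits, cosine search has regret at most $\varepsilon$.*

*Consequently, $m_U(N,l,\varepsilon)=O(\min\{N,\ l\log N,\ \varepsilon^{-2}\log N\})$.*

For these losses, any Bayes-level mismatch on linearly independent candidates is due to the decoder. Tanimoto similarity behaves differently.

**Illustrative example.** Take $\mathcal C=\{110,101,011\}$. The prediction $111$ has expected Tanimoto similarity $2/3$. The candidate $c_j$ has $(1+2p_j)/3$, and a single bit has at most $1/2$. So $111$ is the unique optimum whenever $p_\star<1/2$.

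On input $111$, any decoder returns some candidate with probability at least $1/3$. Giving the other two candidates mass close to $1/2$ shows that $\mathcal R_{\mathrm{Tan}}(\mathcal C)\ge1/6$. The three vectors are linearly independent, so the soft losses have irreducible regret zero. For bitwise accuracy the same argument works on *any* three candidates, since their bitwise majority is the unique optimum whenever $p_\star<1/2$.

All pairwise similarities in the example are equal, so the bound in [4, Theorem 3.3] evaluates to zero. The proof of that bound takes the optimal prediction to be a candidate. We allow all predictions, as a trained model does.

### 3.2 Regret analysis

We measure the joint overlap of a family $S$ of fingerprints by
$$\mathrm{ov}(S)=\sum_{c\in S}|c|-\Big|\bigcup_{c\in S}c\Big|.$$

**Theorem 3.2 (Overlap hides the mode).** *There are absolute constants $B\ge1$ and $\xi\in(0,1)$ with the following property. Suppose that $\mathcal C$ contains a family $S$ of $k$ fingerprints with weights in $[w,(1+\xi)w]$ and $\mathrm{ov}(S)\ge Bw$. Then two posteriors on $S$ have the same unique Tanimoto-optimal prediction but different modes, each leading by at least $\xi/(2k)$. In particular,*
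$$\mathcal R_{\mathrm{Tan}}(\mathcal C)\ge\frac{\xi}{4k}.$$

The proof is in Appendix B. Nothing is assumed about how the overlap is arranged. The difficulty is that a single bit responding to the posterior could reveal the mode to a decoder, so the optimum must be shown to stay *exactly* constant.

In the two main cases, we find a subfamily whose optimum consists of the bits present in more than $\theta$ of its members, with $\theta$ bounded away from the integers. Bit counts are integers, so a small change of the posterior moves no bit across the threshold. Threshold rules of this kind are known for the F1-measure and the Dice score [13, 14]. They do not hold for Tanimoto similarity in general, and the work lies in choosing a subfamily on which one does.

A birthday argument turns the theorem into a bound for candidates of arbitrary weights.

**Corollary 3.3 (Square-root law).** *There are absolute constants $c_0,C_0>0$ such that any $l$ candidates of weight at least $w\ge1$, with $lw\ge C_0m$, satisfy*
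$$\mathcal R_{\mathrm{Tan}}(\mathcal C)\ge c_0\sqrt{w/m}.$$

The random fingerprints used for Proposition 3.1(2) have density $w/m=\Theta(\varepsilon)$. On the same candidate sets, once $l$ is a large multiple of $1/\varepsilon$, the soft cosine loss therefore has regret at most $\varepsilon$ while the IoU loss has regret $\Omega(\sqrt\varepsilon)$.

Conversely, small overlap makes similarity search work.

**Theorem 3.4 (Small overlap suffices).** *Let $0<\gamma\le1/4$. Suppose that all candidates have weight $w$, and that $\mathrm{ov}(S)\le\gamma w|S|$ for all $S\subseteq\mathcal C$ with $|S|\le\lceil1/(2\gamma)\rceil$. Then Tanimoto or cosine search, applied to any Tanimoto-optimal prediction, has regret at most $6\gamma$.*

The hypothesis says that the graph joining candidates to their bits is a lossless expander [15, 16]. The proof is in Appendix A.

### 3.3 Optimal fingerprint length

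**Theorem 3.5 (Main theorem).** *There are absolute constants $\varepsilon_0,c_1,C_1>0$ such that, for all $0<\varepsilon\le\varepsilon_0$ and $1/\varepsilon\le l\le N$,*
$$c_1\min\Big\{N,\frac{\log N}{\varepsilon^3}\Big\}\ \le\ m_{\mathrm{Tan}}(N,l,\varepsilon)\ \le\ C_1\min\Big\{N,\frac{\log N}{\varepsilon^3}\Big\}.$$
*The upper bound is attained by Tanimoto or cosine search.*

For $N\ge\varepsilon^{-4}$, the IoU loss thus needs a factor $\Omega(1/\varepsilon)$ more bits than the soft losses. For candidate sets of size $l=\lceil1/\varepsilon\rceil$, the factor is $\Omega(1/\varepsilon^2)$.

The other binary objectives are much more costly. They include the cosine-optimal binary prediction characterized in [4, Theorem 3.1].

**Theorem 3.6.** *Let $U$ be binary cosine similarity or the F1-measure. There is an absolute constant $\xi'>0$ such that $m_U(N,l,\varepsilon)\ge(1+\xi')^{N/2-1}$ whenever $3\le l\le N$ and $\varepsilon<\xi'/12$.*

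Corollary 3.3 and Theorems 3.5 and 3.6 are proved in Appendix C.

## 4 Discussion

The mismatch between fingerprint accuracy and retrieval has two different causes. Under BCE and the soft cosine loss, the optimal prediction determines the posterior on any linearly independent candidate set, and a better decoder recovers it. Under the IoU loss, the information can be absent from the prediction. For $m$ below a small constant multiple of $N$, small $\varepsilon$ and $l\ge1/\varepsilon$, regret $\varepsilon$ is possible only if $\varepsilon=\Omega((\log N/m)^{1/3})$. This is consistent with the last place of the IoU loss in the retrieval experiments of [4], though a worst-case theorem cannot establish the cause of that observation. For fingerprint selection, the results suggest measuring the overlap of groups of candidates in addition to pairwise similarities.

The results have three limits.

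- The lower-bound constants come from Ramsey and compactness arguments. They give orders of growth and no numerical bound for 4096-bit fingerprints.
- The analysis concerns Bayes-optimal predictions and worst-case posteriors. Since the optima used are unique and binary, the lower bounds also apply in the limit to the thresholded outputs of any consistent learner. They do not apply to a decoder that reads a network's hidden features.
- The fingerprints attaining the upper bound are random and carry no chemistry, so they may be hard to learn from spectra.

The optimal length for candidate sets much smaller than $1/\varepsilon$ remains open.

## References

[1] K. Dührkop, H. Shen, M. Meusel, J. Rousu, S. Böcker. Searching molecular structure databases with tandem mass spectra using CSI:FingerID. *PNAS*, 2015.

[2] S. Goldman et al. Annotating metabolite mass spectra with domain-inspired chemical formula transformers. *Nature Machine Intelligence*, 2023.

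[3] R. Bushuiev et al. MassSpecGym: A benchmark for the discovery and identification of molecules. *NeurIPS*, 2024.

[4] G. De Waele, M. Wydmuch, K. Dembczyński, W. Kotłowski, W. Waegeman. On objective mismatch in molecular retrieval from tandem mass spectrometry. arXiv:2602.16507, 2026.

[5] T. Dietterich, G. Bakiri. Solving multiclass learning problems via error-correcting output codes. *JAIR*, 1995.

[6] J. Langford, A. Beygelzimer. Sensitive error correcting output codes. *COLT*, 2005.

[7] D. Hsu, S. Kakade, J. Langford, T. Zhang. Multi-label prediction via compressed sensing. *NIPS*, 2009.

[8] J. Zhang, C. Scott. Label embedding via low-coherence matrices. *TMLR*, 2025. arXiv:2305.19470.

[9] G. Kumoi, H. Yagi, M. Kobayashi, S. Hirasawa. The reliability function of error-correcting output codes with noisy binary classifiers. arXiv:2611.33068, 2026.

[10] F. Chierichetti, R. Kumar, S. Pandey, S. Vassilvitskii. Finding the Jaccard median. *SODA*, 2010.

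[11] H. Ramaswamy, S. Agarwal. Convex calibration dimension for multiclass loss matrices. *JMLR*, 2016.

[12] M. Zhang. Exponential convex calibration dimension for the multi-label Jaccard measure. arXiv:2608.13549, 2026.

[13] Z. Lipton, C. Elkan, B. Naryanaswamy. Optimal thresholding of classifiers to maximize F1 measure. *ECML PKDD*, 2014.

[14] M. Nordström, H. Hult, A. Maki, F. Löfman. Noisy image segmentation with soft-Dice. arXiv:2304.00801, 2023.

[15] M. Capalbo, O. Reingold, S. Vadhan, A. Wigderson. Randomness conductors and constant-degree lossless expanders. *STOC*, 2002.

[16] R. Berinde, A. Gilbert, P. Indyk, H. Karloff, M. Strauss. Combining geometry and combinatorics: A unified approach to sparse signal recovery. arXiv:0804.4666, 2008.

[17] F. J. MacWilliams, N. J. A. Sloane. *The Theory of Error-Correcting Codes*. North-Holland, 1977.

[18] J. Radhakrishnan, A. Ta-Shma. Bounds for dispersers, extractors, and depth-two superconcentrators. *SIAM J. Discrete Math.*, 2000.

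[19] P. Erdős, P. Frankl, Z. Füredi. Families of finite sets in which no set is covered by the union of $r$ others. *Israel J. Math.*, 1985.

## Appendix A. Proofs of the upper bounds

For a family $S$, let $d_b$ be the number of members containing bit $b$, and let $\Gamma(S)$ be the union of the members. Then $\mathrm{ov}(S)=\sum_b(d_b-1)_+$. Logarithms are natural unless a base is shown.

### A.1 Random fingerprints

The following is the usual random construction of lossless expanders [15, 16].

**Lemma A.1.** *Let $N,K\ge2$ and $0<\gamma<1/2$. Put $w=\lceil2\gamma^{-1}\log N\rceil$ and $q=\lceil e^2K/\gamma\rceil$. There are $N$ distinct fingerprints of weight $w$ and length $wq$ such that $\mathrm{ov}(S)\le\gamma w|S|$ whenever $|S|\le K$.*

*Proof.* Split the bits into $w$ blocks of size $q$. Each molecule independently chooses one uniform bit per block. Fix $k\le K$ molecules and reveal their $kw$ choices in turn. Each choice repeats an earlier bit with conditional probability at most $K/q$, and the overlap is the number of repeats. With $t=\lceil\gamma kw\rceil$, the probability of at least $t$ repeats is at most
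$$\binom{kw}{t}\Big(\frac Kq\Big)^t\le\Big(\frac{eK}{\gamma q}\Big)^t\le e^{-t}\le N^{-2k}.$$
The union bound succeeds because $\sum_{k\ge2}\binom NkN^{-2k}<1$. Two fingerprints then share at most $2\gamma w<w$ bits, so they are distinct. ∎

### A.2 Proof of Proposition 3.1

The BCE minimizer is $\mu=\sum_jp_jc_j$. By Cauchy–Schwarz, the soft cosine minimizers are the positive multiples of $\sum_jp_jc_j/\|c_j\|_2$ that lie in the cube. If the $c_j$ are linearly independent, either vector determines $p$. This proves (1).

In (2), both predictions are proportional to $\mu$. Cosine search ranks the candidates by $\langle\mu,c_i\rangle/w\in[p_i,p_i+\varepsilon]$, which proves the claim.

One-hot fingerprints give length $N$. Lemma A.1 with $K=2$ and $\gamma=\varepsilon/2$ gives length $O(\varepsilon^{-2}\log N)$. Finally, binary BCH codes [17] provide $N$ vectors of length $\lceil l/2\rceil\lceil\log_2(N+1)\rceil$, any $l$ of which are linearly independent over $\mathbb F_2$, and hence over $\mathbb R$. ∎

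### A.3 Proof of Theorem 3.4

If $p_\star<2\gamma$ there is nothing to prove. Otherwise $p/p_\star\in[0,1]^l$ has coordinate sum at most $K=\lceil1/(2\gamma)\rceil$. It is therefore a convex combination of indicator vectors of families with at most $K$ members. For such a family $S$ and any $v\in[0,1]^m$,
$$\sum_{c\in S}\langle v,c\rangle\le|v|+\mathrm{ov}(S)\le|v|+\gamma w|S|.$$
Averaging and multiplying by $p_\star$ gives
$$\sum_jp_j\langle v,c_j\rangle\le p_\star|v|+\gamma w.\tag{1}$$

Let $y$ be optimal, $z=|y|$ and $a_j=\langle y,c_j\rangle$. Both searches return an index $i$ with $a_i=\max_ja_j$. The expected similarity of $y$ is at least that of the mode, so at least $p_\star$. Therefore
$$\sum_jp_ja_j\ge p_\star(z+w-a_i)\ge p_\star z.\tag{2}$$
The first inequality and (1) give $p_\star(w-a_i)\le\gamma w$. Hence $a_i\ge w/2$.

Now apply (1) to $y$ with the bits of $c_i$ set to zero. Since $|c_i\cap c_j|\le2\gamma w$ for $j\ne i$, we get
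$$\sum_{j\ne i}p_ja_j\le p_\star(z-a_i)+3\gamma w.$$
With (2), this yields $(p_\star-p_i)a_i\le3\gamma w$, so $p_\star-p_i\le6\gamma$. ∎

## Appendix B. Proof that overlap hides the mode

Optimal predictions do not change when the posterior is rescaled, so we work with unnormalized masses.

A family $S$ is **$\alpha$-ambiguous** if two mass vectors in $(0,2]^S$ have the same unique optimal prediction, and their largest entries are at different members and exceed all other entries by at least $\alpha$. After normalization, these leads are at least $\alpha/(2|S|)$. Given the common prediction, a decoder returns one of the two modes with probability at most $1/2$. Hence
$$\mathcal R_U(\mathcal C)\ge\frac{\alpha}{4|S|}\qquad\text{for every }\mathcal C\supseteq S.\tag{3}$$

Fix a scale $w>0$, and let $D(S)=\{b:d_b\ge2\}$ be the set of shared bits. We call $S$

- **$\eta$-balanced** if its weights lie in $[w,(1+\eta)w]$;
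- **$\eta$-diffuse** if $|c\cap D(S)|\le\eta w$ for every $c\in S$.

Both properties pass to subfamilies. No constant below depends on $w$ or $m$.

Let $\theta(S)$ be the unique solution $\theta\ge0$ of $\sum_b(d_b-\theta)_+=\theta w$. Since $\langle y,d-\theta\mathbf 1\rangle\le\sum_b(d_b-\theta)_+$ on the cube,
$$\theta(S)=\max_{y\in[0,1]^m}\frac{\langle y,d\rangle}{|y|+w},\tag{4}$$
and the maximum is attained by the indicator of $\{b:d_b>\theta(S)\}$.

We use the following consequence of the Efron–Stein inequality. If changing the $j$-th of several independent inputs changes a function by at most $e_j$, then its variance is at most $\sum_je_j^2$.

### B.1 Families with small pairwise intersections

**Lemma B.1.** *There is an absolute constant $\eta>0$ such that every $\eta$-balanced, $\eta$-diffuse family $S$ with $\mathrm{ov}(S)\ge1000w$ has an $\eta$-ambiguous subfamily.*

*Proof.* We take $\eta\le0.01$ sufficiently small. The constants in $O(\cdot)$ are absolute.

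*Step 1: Placing the threshold between integers.* We find a subfamily $T$ with one of the following properties:

- (i) $\theta(T)\in[2.5,\,2.5+\eta]$;
- (ii) $\theta(T)\in[1.75,\,1.75+\eta]$ and $|D(T)|\ge4w$.

Adding one member of $S$ to a subfamily raises its overlap and its number of shared bits by at most $\eta w$. If the new value of $\theta$ exceeds $1$, then $\theta$ has risen by at most $\eta$. Indeed, the new maximizer in (4) lies in $D(S)$, where the added member has at most $\eta w$ bits.

By deleting members, assume that $1000w\le\mathrm{ov}(S)\le1001w$. If $\theta(S)\ge2.5$, adding members one at a time to the empty family gives (i).

Suppose that $\theta(S)<2.5$, and put $E(S)=\sum_b(d_b-2)_+$. Then
$$E(S)\le2\sum_b(d_b-2.5)_+\le5w,\qquad|D(S)|=\mathrm{ov}(S)-E(S)\ge995w.$$
Taking $y=D(S)$ in (4) gives $\theta(S)>1.75$.

Form $T$ by keeping each member independently with probability $1/10$. If $X$ of the $d\ge2$ members containing a bit are kept, then $(X-2)_+\le(1-2/d)X$. So $E(T)$ has mean at most $w/2$. Also, $|D(T)|$ has mean at least $|D(S)|/100>9w$. Both variances are at most
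$$\sum_{c\in S}|c\cap D(S)|^2\le\eta w\cdot2\,\mathrm{ov}(S)=O(\eta w^2).$$
By Chebyshev's inequality, some outcome has $E(T)\le0.6w$ and $|D(T)|\ge4w$.

Delete members of $T$ until $4w\le|D(T)|\le(4+\eta)w$. For this family,
$$\sum_b(d_b-1.75)_+=E(T)+|D(T)|/4<1.75w,$$
so $\theta(T)<1.75$. Adding members of $S$ back until $\theta$ reaches $1.75$ gives (ii).

*Step 2: Comparing with the threshold prediction.* From now on $d$, $D$ and $\theta$ refer to $T$. Let $y^\star$ be the indicator of $\{b:d_b>\theta\}\subseteq D$. We claim that $y^\star$ is the unique optimum for all masses $p_j\in[1,1+\eta]$. The lemma follows by raising either of two unit masses to $1+\eta$.

Take $y\ne y^\star$ in the cube. Put $f=y-y^\star$, $z=|y|$ and
$$\Lambda=\sum_b|f_b|\,|d_b-\theta|=-\langle f,d-\theta\mathbf 1\rangle>0.$$
Since $\theta\le3$ is at distance at least $1/5$ from the integers,
$$\sum_b|f_b|(1+d_b)=O(\Lambda).\tag{5}$$

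For $c_j\in T$, define
$$J_j^\star=J(y^\star,c_j),\qquad F_j=\frac{J_j^\star}{1+J_j^\star}=\frac{\langle y^\star,c_j\rangle}{|y^\star|+|c_j|},\qquad G_j=\langle f,c_j-F_j\mathbf 1\rangle.$$
With $u_j=z+|c_j|-\langle y,c_j\rangle$, direct subtraction gives
$$J(y,c_j)-J_j^\star=(1+J_j^\star)\,G_j/u_j.\tag{6}$$
Diffuseness gives $F_j\le J_j^\star\le\eta$. Balance and (4) give $\sum_jF_j=\theta(1+O(\eta))$. Thus, by (5),
$$\sum_jG_j=-\Lambda+O(\eta\Lambda),\qquad\sum_j|G_j|=O(\Lambda).\tag{7}$$

Let $x_j=\sum_{b\in c_j\setminus D}y_b$ be the mass of $y$ on the private bits of $c_j$. Put $x=\sum_jx_j$, so that $x\le\min\{z,|f|\}$, and put
$$\varphi_j=\frac{x_j}{z+w-x_j}\le1+\eta.$$
The number $u_j$ differs by at most $\eta w$ from $z+w-x_j\ge w$. Hence
$$(z+w)/u_j=(1+\varphi_j)(1+O(\eta)).$$
Since $x_j\le\min\{z,2w\}\le\frac23(z+w)$, we have $\sum_j\varphi_j\le3x/(z+w)$. Also $|G_j-x_j|\le\eta(w+|f|)$. Together these give
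$$\sum_j\varphi_j|G_j-x_j|\le3\eta(x+|f|)=O(\eta\Lambda).$$
Substituting in (6) and using (7), we obtain
$$(z+w)\sum_jp_j\big(J(y,c_j)-J_j^\star\big)=-\Lambda+Q+O(\eta\Lambda),\qquad Q=\sum_j\varphi_jx_j.\tag{8}$$

*Step 3: Bounding $Q$.* We always have $Q\le(1+\eta)x$, and the private bits contribute $(\theta-1)x$ to $\Lambda$.

- In case (i), $\Lambda\ge1.5x$.
- In case (ii) with $z\ge2w$, each $\varphi_j\le(1+\eta)/(2-\eta)\le0.6$. So $Q\le0.6x$, while $\Lambda\ge0.75x$.
- In case (ii) with $z<2w$, we have $y^\star=D$, and $y$ has mass at most $2w-x$ on $D$. So $\sum_{b\in D}|f_b|\ge2w+x\ge2x$, and $\Lambda\ge0.75x+2x/5=1.15x$.

In every case $Q\le0.9\Lambda$. For small $\eta$, the right side of (8) is negative, which proves the claim. ∎

Fix this $\eta$ for the rest of the appendix.

**Lemma B.2.** *There are absolute constants $B_1$ and $\zeta_1\in(0,1)$ such that the following holds. If $S$ is $\eta$-balanced, any two members share at most $\zeta_1w$ bits, and $\mathrm{ov}(S)\ge B_1w$, then $S$ has an $\eta$-ambiguous subfamily.*

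*Proof.* We find a subfamily to which Lemma B.1 applies. Put
$$\pi=\eta/2004,\qquad B_1=1001+2000/\pi,\qquad L=2(B_1+2)/\eta.$$
We choose $\zeta_1$ small, and in particular with $L^2\zeta_1\le\eta/4$. By deleting members, assume that $B_1w\le\mathrm{ov}(S)\le(B_1+2)w$.

Let $X$ consist of the members with more than $\eta w$ bits in $D(S)$, and let $Y=S\setminus X$. Since $\sum_c|c\cap D(S)|\le2\,\mathrm{ov}(S)$, we have $|X|\le L$. Hence $\mathrm{ov}(X)\le L^2\zeta_1w\le w$.

The family $Y$ is $\eta$-diffuse, so we are done if $\mathrm{ov}(Y)\ge1000w$. Otherwise,
$$|\Gamma(X)\cap\Gamma(Y)|=\mathrm{ov}(S)-\mathrm{ov}(X)-\mathrm{ov}(Y)\ge2000w/\pi.$$
Moreover, each $c\in X$ satisfies $\sum_{c'\in Y}|c\cap c'|\le|c|+\mathrm{ov}(Y)\le1002w$.

Form $Y'$ by keeping each member of $Y$ independently with probability $\pi$. Consider
$$Z=|\Gamma(X)\cap\Gamma(Y')|,\qquad Z_c=\sum_{c'\in Y'}|c\cap c'|\quad(c\in X).$$
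Then $\mathbb EZ\ge2000w$ and $\mathbb EZ_c\le\eta w/2$. The decision on $c'$ changes each variable by at most $\sum_{c\in X}|c\cap c'|\le L\zeta_1w$, and these sums total at most $1002Lw$ over $c'\in Y$. Each variance is therefore at most $1002L^2\zeta_1w^2$.

For small $\zeta_1$, Chebyshev's inequality and a union bound give an outcome in which all these variables are within $\eta w/4$ of their means. In $X\cup Y'$, each $c\in X$ then has at most $3\eta w/4+L\zeta_1w\le\eta w$ shared bits. So $X\cup Y'$ is $\eta$-diffuse, and its overlap is at least $Z\ge1000w$. ∎

### B.2 A stability principle

The *profile* of $c_1,\dots,c_k$ is the vector $\nu$ indexed by the nonempty sets $A\subseteq\{1,\dots,k\}$, where $w\nu_A$ is the number of bits that lie in exactly the members indexed by $A$.

For positive masses, an optimal prediction vanishes outside the union of the members. Let $wt_A$ be its mass on the bits of type $A$. Its expected utility is a function $V_{\nu,p}(t)$ on the box $0\le t\le\nu$, computed from
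$$z=\sum_At_A,\qquad a_j=\sum_{A\ni j}t_A,\qquad w_j=\sum_{A\ni j}\nu_A.$$
We allow real profiles with all $w_j>0$. For Tanimoto similarity, put $u_j=z+w_j-a_j$ and $J_j=a_j/u_j$. Then $V=\sum_jp_jJ_j$, and
$$\frac{\partial V}{\partial t_A}=\sum_{j\in A}\frac{p_j}{u_j}-\sum_{j\notin A}\frac{p_jJ_j}{u_j}.\tag{9}$$

Call $(\nu,p)$ **rigid** if $V_{\nu,p}$ has a unique maximizer $t^\star$ on the box and no partial derivative vanishes at $t^\star$. This includes the derivatives for types with $\nu_A=0$. The *pattern* of $(\nu,p)$ is the set of types with a positive derivative.

**Lemma B.3.** *Let $(\nu,p)$ be rigid. For every family whose profile and masses are close enough to $(\nu,p)$, the unique optimal prediction is the indicator of the bits whose type belongs to the pattern.*

*Proof.* The box and the function $V$ depend continuously on $(\nu,p)$. By compactness, all maximizers of nearby problems are close to $t^\star$. The partial derivatives at such a maximizer then have the same signs as at $t^\star$. Each coordinate must therefore be at its upper endpoint if the sign is positive, and at zero otherwise. ∎

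### B.3 Families with large pairwise intersections

**Lemma B.4.** *For every $\zeta\in(0,1)$ there is $\zeta'\in(0,1)$ such that the following holds. A $\zeta'$-balanced triple with $|c_1\cap c_2|\ge\zeta w$ and $|c_1\cap c_3|,|c_2\cap c_3|\le\zeta'w$ is $\zeta'$-ambiguous.*

*Proof.* Otherwise, take counterexamples with $\zeta'\to0$. Along a subsequence, their profiles converge to a profile with
$$\nu_{\{1,2\}}=s\in[\zeta,1],\qquad\nu_{\{1\}}=\nu_{\{2\}}=1-s,\qquad\nu_{\{3\}}=1,$$
and all other entries zero. We show that for small $\beta>0$ the two mass vectors $(1,1-\beta,1\pm\beta)$ are rigid with the same pattern. Their modes are different and lead by $\beta$, so Lemma B.3 then gives a contradiction.

The function $V$ is convex in each coordinate, so it suffices to compare vertices of the box. Write $I=c_1\cap c_2$. At unit masses the values are as follows.

| Prediction | Value |
|---|---|
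| $c_1$, $c_2$ or $c_1\cup c_2$ | $1+s/(2-s)$ |
| any of these together with $c_3$ | $1+s/(3-s)$ |
| $I\cup c_3$ | $1+s^2/(1+s)$ |
| $I$ | $2s$ |
| any vertex omitting $I$ | at most $1$ |

For $s<1$, the first row is strictly best. Under the perturbed masses, each of its three predictions loses $\beta J_2$, where $J_2$ equals $s/(2-s)$, $1$ and $1/(2-s)$ respectively. So $c_1$ is the unique maximizer for small $\beta$. For $s=1$, these three predictions and $I$ coincide, and the conclusion is the same.

At the prediction $c_1$, we have $(u_1,u_2,u_3)=(1,2-s,2)$ and $(J_1,J_2,J_3)=(1,s/(2-s),0)$. By (9), the derivative is at least $\beta$ if $1\in A$, and it is negative for $A=\{2\}$ and $A=\{3\}$. For $A=\{2,3\}$ it equals
$$-1+\frac{1-\beta}{2-s}+\frac{1\pm\beta}{2},$$
which is positive for small $\beta$ because $s>0$. The two patterns agree. ∎

**Lemma B.5.** *For every $\zeta\in(0,1)$ there is an integer $M$ such that the following holds. If a member of a $(1/M)$-balanced family shares at least $\zeta w$ bits with each of $M$ other members, then the family has a $(1/M)$-ambiguous subfamily.*

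*Proof.* Suppose that there is a counterexample for every $M$. Call its distinguished member the centre, and the $M$ others its neighbours.

*Step 1: A symmetric limit.* Fix $n$. For each $r\le n$, colour the $r$-sets of neighbours by the size of their intersection, rounded down to a multiple of $w/n$. By the hypergraph Ramsey theorem, a counterexample with large enough $M$ has $n$ neighbours that are monochromatic for every $r\le n$.

Let $n\to\infty$, and pass to a subsequence along which the $r$-wise intersection sizes, divided by $w$, converge for every $r$. By inclusion–exclusion, for each fixed $k$ the profile of the first $k$ selected neighbours converges to a profile $\nu^{(k)}$. This profile is invariant under permutations and has all weights equal to $1$. Deleting a member from $\nu^{(k+1)}$ gives $\nu^{(k)}$.

It suffices to show that some $\nu^{(k)}$ with $k\ge2$ is rigid at unit masses. Lemma B.3 then makes the approximating families $\alpha$-ambiguous for a fixed $\alpha>0$, which is a contradiction once $M>1/\alpha$.

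*Step 2: Choosing $k$.* Put $F_j=a_j/(z+1)\in[0,1/2]$, and let $\theta_k=\max_t\sum_jF_j$ for the profile $\nu^{(k)}$. This is the limit of (4). Predicting the centre in (4), and using $F_j\le1/2$, we get
$$\zeta k/2\le\theta_k\le k/2,\qquad0\le\theta_{k+1}-\theta_k\le1/2.$$
So there are arbitrarily large $k$ for which $\theta_k$ is at distance at least $1/4$ from the integers. For these $k$, put
$$\omega_A=\big||A|-\theta_k\big|\ge\tfrac14,\qquad\lambda=\sum_{A\ni1}\nu^{(k)}_A/\omega_A.$$

Restricted to the sets $A\ni1$, the profiles $\nu^{(k)}$ are consistent exchangeable probability laws for the indicators of $2\in A,\ 3\in A,\dots$. By de Finetti's theorem, $|A|-1$ is then a mixture of $\mathrm{Bin}(k-1,\pi)$ distributions.

Under each of these distributions, the probability of $\omega_A\le16$ tends to zero as $k\to\infty$, uniformly in $\pi$. For $\pi\in[\zeta/4,3/4]$, this holds because every point probability is $O_\zeta(k^{-1/2})$. For other $\pi$, it follows from Chebyshev's inequality. Hence $\lambda\le1/16+o(1)$.

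Fix such a $k\ge2$ with $\lambda<1/8$, and write $\nu=\nu^{(k)}$ and $\theta=\theta_k$.

*Step 3: Rigidity.* Let $t^\star_A=\nu_A$ if $|A|>\theta$, and $t^\star_A=0$ otherwise. By symmetry, all $F_j$ equal $\theta/k$ at $t^\star$. Take any other point $t$ of the box. Put $f=t-t^\star$, and let $\bar F$ be the mean of the $F_j$ at $t$. Then
$$\Lambda:=\theta-k\bar F=\frac{\sum_A|f_A|\,\omega_A}{z+1}>0.$$

Let $v\in\mathbb R^k$ be a unit vector with $\sum_jv_j=0$, and write $v(A)=\sum_{j\in A}v_j$. By symmetry and $\sum_{i\ne j}v_iv_j=-1$,
$$\sum_A\frac{\nu_A\,v(A)^2}{\omega_A}=\lambda-\sum_{A\supseteq\{1,2\}}\frac{\nu_A}{\omega_A}\le\lambda.$$
Symmetry also gives $\sum_At_A^\star v(A)=0$. Since $|f_A|\le\nu_A$, Cauchy–Schwarz yields
$$\Big(\sum_jv_jF_j\Big)^2=\frac{\big(\sum_Af_Av(A)\big)^2}{(z+1)^2}\le\frac{\lambda\sum_A|f_A|\,\omega_A}{(z+1)^2}\le\lambda\Lambda.$$
Maximizing over $v$ gives $\sum_j(F_j-\bar F)^2\le\lambda\Lambda$.

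We have $J_j=h(F_j)$ with $h(F)=F/(1-F)$. On $[0,1/2]$, $h'\ge1$ and $h''\le16$. Taylor's theorem at $\bar F$ therefore gives
$$V(t)\le kh(\bar F)+8\lambda\Lambda\le kh(\theta/k)-(1-8\lambda)\Lambda<V(t^\star).$$
So $t^\star$ is the unique maximizer. At $t^\star$, the derivative (9) is a positive multiple of $|A|-\theta\ne0$. Thus $\nu$ is rigid at unit masses. ∎

### B.4 Proof of Theorem 3.2

Take $B_1$ and $\zeta_1$ from Lemma B.2. Let $\zeta_2$ be given by Lemma B.4 for $\zeta=\zeta_1$, and let $M$ be given by Lemma B.5 for $\zeta=\zeta_2$. Put
$$\xi=\min\{\eta,\zeta_2,1/M\},\qquad B=\max\{B_1,4M+4\}.$$
Since $\mathrm{ov}(S)\le2kw$, we have $k\ge2M+2$. There are three cases.

1. Any two members share at most $\zeta_1w$ bits. Then Lemma B.2 applies.
2. Some member shares at least $\zeta_2w$ bits with each of $M$ others. Then Lemma B.5 applies.
3. Neither holds. Take $c_1,c_2$ sharing more than $\zeta_1w$ bits. Fewer than $2M$ members share $\zeta_2w$ or more bits with one of them. Hence some third member satisfies the hypothesis of Lemma B.4.

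In each case $S$ has a $\xi$-ambiguous subfamily, and (3) completes the proof. ∎

## Appendix C. Proofs of the length bounds

### C.1 Short fingerprints must overlap

We need an auxiliary size bound for lossless expanders, of the kind studied in [15, 18]. We make no claim of novelty for it, and include a proof because the exact dependence on $K$ matters here. The count of rare subsets adapts the count of own subsets used for cover-free families [19].

**Lemma C.1.** *Let $B\ge1$, and let $K\ge8B$ be an integer. Consider $n\ge4Bm/w$ subsets of $\{1,\dots,m\}$, each of size $w$, with repetitions allowed. Suppose that every subfamily of at most $2K$ members has overlap less than $Bw$. Then*
$$\text{(a)}\ \ m\ge\frac{K^2w}{16B},\qquad\text{(b)}\ \ m\ge\frac{K^3}{16B^2},\qquad\text{(c)}\ \ m\ge\frac{K^3}{2048B^2}\log\frac{n}{16K^2}.$$

*Proof.* Put $\delta=w/m$. The whole family has overlap at least $nw-m\ge3nw/4\ge Bw$, so $n>2K$. If $T$ and $T'$ are disjoint subfamilies of at most $K$ members each, then
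$$\sum_{c\in T'}|c\cap\Gamma(T)|\le\mathrm{ov}(T\cup T')<Bw.\tag{10}$$

*(a)* Choose a uniform subfamily $T$ of size $K$ and a uniform member $c$ outside it. By (10), $\mathbb E|c\cap\Gamma(T)|<Bw/K$. On the other hand,
$$\mathbb E|c\cap\Gamma(T)|\ge\sum_b\frac{d_b}{n}\big(1-e^{-K(d_b-1)/n}\big)\ge\frac w2\big(1-e^{-K\delta/4}\big).$$
For the last step, the bits with $d_b\ge n\delta/2$ carry at least half of $\sum_bd_b/n=w$. They satisfy $d_b-1\ge n\delta/4$, because $n\delta\ge4$. It follows that $1-e^{-K\delta/4}<2B/K\le1/4$, and hence $\delta<16B/K^2$.

*(b)* For each covered bit, call one member containing it the owner. The overlap counts the pairs formed by a bit and a non-owner containing it, so there are at least $3n/4>K$ such pairs. Any $K$ of them involve at most $2K$ members, including the owners, and these members have overlap at least $K$. Thus $K<Bw$, and (b) follows from (a).

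*(c)* Put
$$t=\Big\lceil\frac{Bw}{K}\Big\rceil,\qquad s=\frac{4t}{K},\qquad r=\lceil s\rceil,\qquad L=\frac{1024B}{\delta K^2},\qquad\lambda=L^2.$$
By the above, $r\le t\le2Bw/K\le w/4$ and $L\ge64$.

*Step 1: Most members have few rare subsets.* Call an $r$-set *rare* if a uniform member contains it with probability less than $(\delta/16)^r$. On average, a member has at most $\binom mr(\delta/16)^r\le(w/16)^r/r!$ rare subsets. At least half of the members have at most twice this number; call them *good*.

Let $c$ be good, and let $Y\subseteq c$ have at least $3w/4$ bits. The number of $r$-subsets of $Y$ that are not rare is at least
$$\frac{(w/2)^r-2(w/16)^r}{r!}\ge\frac{(w/4)^r}{r!}.$$
So for a uniform member $c'$,
$$\mathbb E\binom{|c'\cap Y|}{r}\ge\Big(\frac{\delta w}{64r}\Big)^r\ge\Big(\frac{2s}{rL}\Big)^r.\tag{11}$$

*Step 2: Covering $t$ bits of a good member.* Draw $K$ uniform members independently, and let $T$ be the subfamily drawn. Fix a good $c$, and let $X_i$ be the number of its bits first covered by draw $i$. Let $\tau$ be the first time at which $t$ or more of its bits are covered, or $K$ if this never happens.

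Put $g=1+(2sL/r)^r$. If $s\ge1$, then $r\le2s$ and $g\ge L^s$. If $s<1$, then $g=1+2sL\ge(1+L)^s\ge L^s$. In both cases,
$$g^K\ge\lambda^{2t}\ge2(1+\lambda)^t.$$
By (11), the product
$$W=\prod_{i\le\tau}\frac{1+\lambda^r\binom{X_i}{r}}{g}$$
is the final value of a submartingale that starts at $1$. So $\mathbb EW\ge1$.

Note that $1+\lambda^r\binom Xr\le(1+\lambda)^X$. If fewer than $t$ bits are covered, then $W\le(1+\lambda)^tg^{-K}\le1/2$. Otherwise, bounding the last factor separately,
$$W\le(1+\lambda)^t\cdot2\lambda^r\binom wr\le2\lambda^{3t}\binom wr.$$
Therefore
$$\Pr\big(|c\cap\Gamma(T)|\ge t\big)\ge\Big(4L^{6t}\binom wr\Big)^{-1}.$$

*Step 3: Counting.* By (10), fewer than $K$ members outside $T$ have $t$ or more bits in $\Gamma(T)$. So fewer than $2K$ members do in total. Summing the last bound over the good members gives
$$n<16KL^{6t}\binom wr.$$
If $r=1$, then $\binom wr=w\le tK\le Ke^{t}$. If $r\ge2$, then $r\le8t/K$ and $ew/r\le K^2$, so $\binom wr\le K^{16t/K}\le e^{8t}$. In either case,
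$$\log\frac{n}{16K^2}\le t(6\log L+8)\le tL\le\frac{2048B^2m}{K^3}.\qquad∎$$

### C.2 Proofs of Corollary 3.3 and Theorem 3.5

Take $B$ and $\xi$ from Theorem 3.2. Given fingerprints of weight at least $w\ge1$, let class $i\ge0$ contain those with weight in $[w(1+\xi)^i,\,w(1+\xi)^{i+1})$. Put $w_i=\lceil w(1+\xi)^i\rceil$. The weights in class $i$ lie in $[w_i,(1+\xi)w_i]$.

Call class $i$ *large* if it has at least $4Bm/w_i$ members. By a geometric sum, the other classes together have fewer than $C_0m/w$ members, where $C_0=4B(1+\xi)/\xi$.

Truncating the members of class $i$ to exactly $w_i$ bits does not increase any overlap. Lemma C.1 therefore applies, with weight $w_i$, to any large class in which all subfamilies of at most $2K$ members have overlap less than $Bw_i$.

*Proof of Corollary 3.3.* Since $l\ge C_0m/w$, some class $i$ is large. Put $K=\lceil8B\sqrt{m/w}\rceil\ge8B$. Then $K^2w_i/(16B)>m$, so conclusion (a) of Lemma C.1 fails. Hence the class has a subfamily of at most $2K$ members with overlap at least $Bw_i$. Theorem 3.2 gives $\mathcal R_{\mathrm{Tan}}(\mathcal C)\ge\xi/(8K)$. ∎

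*Proof of Theorem 3.5.* For the upper bound, apply Lemma A.1 with $\gamma=\varepsilon/6$ and $K=\lceil1/(2\gamma)\rceil$. The length is $O(\varepsilon^{-3}\log N)$, and Theorem 3.4 bounds the regret on every candidate set by $\varepsilon$. One-hot fingerprints have length $N$ and no overlap, so Theorem 3.4 applies to them as well.

For the lower bound, take a map of length $m$ with irreducible regret at most $\varepsilon$ on every candidate set of size $l$. Form the classes with $w=1$. Put $K=\lfloor\xi/(16\varepsilon)\rfloor$, which is at least $8B$ if $\varepsilon_0$ is small.

Any family of at most $2K\le l$ fingerprints lies in some candidate set. If such a family in class $i$ had overlap at least $Bw_i$, Theorem 3.2 would give regret at least $\xi/(8K)>\varepsilon$. So Lemma C.1 applies to every large class.

If $m\ge N/(2C_0)$, we are done. Otherwise, at least $N/2$ fingerprints lie in large classes. Since $m<N$, there are $O(\log N)$ nonempty classes, so some large class has $n=\Omega(N/\log N)$ members. By Lemma C.1(b), $K^3\le16B^2m\le16B^2N$. Hence
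$$\frac{n}{16K^2}=\Omega\Big(\frac{N^{1/3}}{\log N}\Big).$$
Because $N\ge1/\varepsilon_0$, this is at least $N^{1/4}$ when $\varepsilon_0$ is small. Lemma C.1(c) now gives
$$m\ge\frac{K^3\log N}{8192B^2}=\Omega(\varepsilon^{-3}\log N).\qquad∎$$

### C.3 Proof of Theorem 3.6

Extend the two utilities to profiles by $a_j/\sqrt{zw_j}$ and $2a_j/(z+w_j)$. These functions are continuous, and they are continuously differentiable where $z>0$. The proof of Lemma B.3 therefore applies to them. The optimum it provides is binary, so it is also the unique binary optimum.

We claim that for some $\xi'>0$, every $\xi'$-balanced triple has a $\xi'$-ambiguous subfamily. Otherwise, the profiles of a sequence of counterexamples converge to a profile with all weights equal to $1$. It suffices to find a subfamily of the limit, with at least two members, that is rigid at unit masses.

For any such subfamily, $V=H/g(z)$, where $H=\sum_A|A|t_A$ and $g(z)$ is $\sqrt z$ or $(z+1)/2$. The derivative in $t_A$ has the sign of $|A|-Hg'(z)/g(z)$.

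Suppose first that some pair has intersection $s<1$ in the limit. For this pair, $H\le\min\{2z,z+s\}$, with equality at the union. For both choices of $g$, the function $\min\{2z,z+s\}/g(z)$ is strictly increasing. So the union is the unique maximizer. There, $Hg'/g$ equals $1/(2-s)$ or $2/(3-s)$, and both are less than $1$. The pair is rigid.

Otherwise, the three members coincide in the limit. Then $V=3z/g(z)$ has its unique maximum at $z=1$, where $Hg'/g=3/2$. The triple is rigid. This proves the claim.

By (3), if $l\ge3$ and $\varepsilon<\xi'/12$, each weight interval $[(1+\xi')^i,(1+\xi')^{i+1})$ contains at most two fingerprints. Hence $N\le2(1+\log_{1+\xi'}m)$, which is the stated bound. ∎
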